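\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bo}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\HL}{\hat{\bs\mu}_{\mathrm{HL}}}
\DeclareMathOperator{\ave}{ave}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{A Short Proof of the Asymptotic Representation\\ of the Spatial Hodges-Lehmann Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The spatial Hodges-Lehmann (HL) estimator of a $p$-variate sample
$\bo y_1,\ldots,\bo y_n$ is the spatial median of the pairwise means.
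M\"ott\"onen, Nordhausen, Oja and Radojicic showed that, for spherical data and
$n,p\to\infty$, the scaled estimator is asymptotically equivalent to the spatial
signed-rank statistic. We deduce this theorem from a deterministic inequality whose
proof takes a few lines of vector algebra. The argument needs no preliminary
consistency or rate, no restriction to a neighborhood of the true value, and no
approximation of the objective function. It uses two inverse moments instead of four.
The same inequality gives strong consistency and asymptotic normality for fixed $p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given observations $\bo y_1,\ldots,\bo y_n$ in $\mathbb R^p$, $n\ge2$, write
\[
\bo z_{i,j}=\frac{\bo y_i+\bo y_j}{2},\qquad
r_{i,j}=\|\bo z_{i,j}\|,\qquad
\bo u_{i,j}=\bo u(\bo z_{i,j}),
\]
where $\bo u(\bo z)=\bo z/\|\bo z\|$ is the spatial sign and $\bo u(\bo 0)=\bo 0$.
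Let $\ave$ denote the average $\binom n2^{-1}\sum_{i<j}$. The spatial HL-estimator
$\HL$ is any (measurably chosen) minimizer of $\ave\|\bo z_{i,j}-\bs\mu\|$, and
$\bo q_n=\ave\{\bo u_{i,j}\}$ is the spatial signed-rank statistic. The univariate
estimator is due to \citet{HodgesLehmann1963}. The multivariate theory was developed by
\citet{Chaudhuri1992} and \citet{Mottonen1995}.

\citet{MNOR2023} proved that $\HL$ is strongly consistent and asymptotically normal for
fixed $p$ (their Theorems 5 and 6). Their main result (Theorem 10) is that, for
spherical distributions and under conditions on the inverse moments of $r_{1,2}$,
\begin{equation}\label{eq:main}
a_p\sqrt n\,\HL=\sqrt n\,\bo q_n+o_{\IP}(1),\qquad a_p=\E(r_{1,2}^{-1}),
\end{equation}
as $n,p\to\infty$. Remainders are measured in the Euclidean norm.

Their proof of \eqref{eq:main} has two stages. A quadratic approximation of the
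objective function and a convexity argument first give the rate of the estimator
(their Theorem 9). A second approximation, now of the spatial signs, then turns this
rate into the representation. Both approximations are quoted from
\citet{Mottonen2010}; see also \citet{Bai1990} and \citet{Arcones1998}. The convexity
method of \citet{Niemiro1992}, \citet{HjortPollard1993} and \citet{Bose1998} can merge
the two stages. It still needs a local approximation, and an argument that places the
minimizer where this approximation is accurate. For high-dimensional expansions of the
ordinary spatial median, see \citet{Zou2014}, \citet{Li2022} and the recent account in
\citet{Feng2026}. Closest in spirit to our approach are \citet{MinskerStrawn2023}, who
prove dimension-free deviation bounds for the spatial median, and a deterministic growth
bound for its objective function in terms of positive sample moments.

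In this paper we show that the estimator does not have to be located first. Wherever
$\HL$ lies, recentering the data at $\HL$ changes the spatial signs by at most
$2\|\bo q_n\|$ in mean square. This change in turn controls the relative error made in
linearizing the estimating equation. Both facts follow from the identity
\[
\{\bo u(\bo a)-\bo u(\bo b)\}^\top(\bo a-\bo b)
=(\|\bo a\|+\|\bo b\|)\{1-\bo u(\bo a)^\top\bo u(\bo b)\}.
\]
The identity is classical, and it implies the inequality of \citet{DunklWilliams1964}
for inner product spaces. To our knowledge, its use to remove the localization step is
new.

Section~\ref{sec:ineq} states the deterministic inequality. It is applied with fixed
$p$ in Section~\ref{sec:fixed} and with $p\to\infty$ in Section~\ref{sec:high}. Proofs
are collected in the Appendix. The proof of \eqref{eq:main} quotes no outside result and
does not depend on Section~\ref{sec:fixed}.

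\section{Review of the estimating equation and a finite-sample inequality}\label{sec:ineq}

We first recall the optimality condition for a spatial median, in a form that allows
the median to be a data point \citep{Kuhn1973,Vardi2000}. There are vectors
$\bo v_{i,j}$ such that
\begin{equation}\label{eq:score}
\ave\{\bo v_{i,j}\}=\bo 0,\qquad \|\bo v_{i,j}\|\le1,\qquad
\bo v_{i,j}=\bo u(\bo z_{i,j}-\HL)\ \text{ if }\ \bo z_{i,j}\ne\HL .
\end{equation}
To see this, let $\bo g=\sum_{i<j}\bo u(\bo z_{i,j}-\HL)$ and let $m$ be the number of
pairs with $\bo z_{i,j}=\HL$. The one-sided derivative of
$\sum_{i<j}\|\bo z_{i,j}-\bs\mu\|$ at $\HL$ along $\bo g$ is $m\|\bo g\|-\|\bo g\|^2$.
It is nonnegative, so $\|\bo g\|\le m$. Put $\bo v_{i,j}=-\bo g/m$ for these $m$ pairs,
if there are any.

Suppose that all $r_{i,j}>0$, and define
\[
\delta_{i,j}=\|\bo u_{i,j}-\bo v_{i,j}\|\in[0,2]
\qquad\text{and}\qquad
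\hat{\bo A}=\ave\{r_{i,j}^{-1}(\bo I_p-\bo u_{i,j}\bo u_{i,j}^\top)\}.
\]

\begin{theorem}\label{thm:ineq}
For every data set with all $r_{i,j}>0$ and every minimizer $\HL$,
\[
\text{(a)}\quad \ave\{\delta_{i,j}^2\}\le2\|\bo q_n\|,
\qquad\qquad
\text{(b)}\quad \|\hat{\bo A}\HL-\bo q_n\|\le2\ave\{\delta_{i,j}/r_{i,j}\}\,\|\HL\|.
\]
\end{theorem}

By (a) and the Cauchy-Schwarz inequality, the factor in (b) satisfies
\begin{equation}\label{eq:cs}
2\ave\{\delta_{i,j}/r_{i,j}\}\le\bigl(8\,\|\bo q_n\|\ave\{r_{i,j}^{-2}\}\bigr)^{1/2},
\end{equation}
and the right-hand side does not involve the estimator. We therefore obtain the size of
$\HL$ and its linear approximation together. For matrices, $\|\cdot\|$ denotes the
operator norm and $\|\cdot\|_F$ the Frobenius norm.

\begin{corollary}\label{cor}
Let $\bo M$ be a symmetric $p\times p$ matrix with smallest eigenvalue $\lambda>0$, and
put $\varepsilon_n=\|\hat{\bo A}-\bo M\|+2\ave\{\delta_{i,j}/r_{i,j}\}$. If
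$\varepsilon_n\le\lambda/2$, then
\[
\|\HL\|\le\frac2\lambda\|\bo q_n\|
\qquad\text{and}\qquad
\|\bo M\HL-\bo q_n\|\le\frac{2\varepsilon_n}\lambda\|\bo q_n\|.
\]
\end{corollary}

\section{The spatial HL-estimator in fixed dimension}\label{sec:fixed}

From now on the observations are independent and identically distributed, and
\[
\bo A=\E\{r_{1,2}^{-1}(\bo I_p-\bo u_{1,2}\bo u_{1,2}^\top)\},\qquad
\bo B=\E\{\bo u_{1,2}\bo u_{2,3}^\top\}.
\]
We always assume $\E(r_{1,2}^{-1})<\infty$, so that all $r_{i,j}>0$ almost surely. In
this section neither $p$ nor the distribution depends on $n$.

\begin{assumption}\label{ass:fixed}
(a) $\E(r_{1,2}^{-1})<\infty$, and $\bo z_{1,2}$ is not concentrated on a line through
the origin. (b) $\E(\bo u_{1,2})=\bo 0$.
\end{assumption}

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass:fixed}, $\HL\to\bo 0$ almost surely and
\[
\sqrt n\,\HL=\bo A^{-1}\sqrt n\,\bo q_n+o_{\IP}(1)
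\stackrel{d}{\longrightarrow}N_p(\bo 0,4\bo A^{-1}\bo B\bo A^{-1}).
\]
\end{theorem}

This contains Theorems 5 and 6 of \citet{MNOR2023}, where $p>1$ and $\bo z_{1,2}$ has a
bounded continuous density and the unique spatial median $\bo 0$. Indeed, a bounded
density gives (a), because $\|\bo z\|^{-1}$ is locally integrable for $p>1$. By
dominated convergence, $\E\{\|\bo z_{1,2}-\bs\mu\|-\|\bo z_{1,2}\|\}$ has gradient
$-\E(\bo u_{1,2})$ at its minimizer $\bs\mu=\bo 0$, which gives (b).

\section{High-dimensional case}\label{sec:high}

Now let $p=p_n\to\infty$ at any rate, and let the distribution vary with $n$. Of the
conditions in Assumption 3 of \citet{MNOR2023}, which involve inverse moments up to
order four, we keep only the following one.

\begin{assumption}\label{ass:high}
$a_p=\E(r_{1,2}^{-1})$ is finite and $\limsup_p\E(r_{1,2}^{-2})/a_p^2<\infty$.
\end{assumption}

The next statement is their Theorem 10, with this weaker assumption and with a rate for
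the remainder.

\begin{theorem}\label{thm:high}
Suppose that the distribution of $\bo y_1$ is spherically symmetric about the origin and
that Assumption~\ref{ass:high} holds. Then, as $n,p\to\infty$,
\[
\bigl\|a_p\sqrt n\,\HL-\sqrt n\,\bo q_n\bigr\|=O_{\IP}(n^{-1/4}+p^{-1})=o_{\IP}(1).
\]
\end{theorem}

Sphericity serves only to compute $\E(\bo u_{1,2})$ and $\bo A$, so the proof also
applies to distributions with no symmetry.

\begin{theorem}\label{thm:general}
Suppose that $\E(\bo u_{1,2})=\bo 0$ and that Assumption~\ref{ass:high} holds.
\begin{itemize}
\item[(a)] If $\lambda_{\max}(\mathrm{Cov}(\bo u_{1,2}))\to0$, then \eqref{eq:main} holds.
\item[(b)] If $\liminf_p\lambda_{\min}(\bo A)/a_p>0$, then
$a_p\sqrt n\,\HL=O_{\IP}(1)$ and
$\sqrt n\,\bo A\HL=\sqrt n\,\bo q_n+O_{\IP}(n^{-1/4})$.
\end{itemize}
\end{theorem}

Theorem 10 of \citet{MNOR2023} is worded for a ``symmetric'' distribution. Sphericity is
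assumed in the paragraph before it and is used in its proof. The following example shows
that the word cannot be read as central symmetry alone.

\begin{example}\label{ex}
Let the first five coordinates of $\bo y_1$ be independent standard normal variables,
and let the other $p-5$ be zero. This distribution is centrally symmetric and satisfies
Assumption 3 of \citet{MNOR2023}, but \eqref{eq:main} fails.
\end{example}

\section{Conclusion}

The estimating equation alone forces the spatial signs at the estimator to be close to
those at the origin whenever $\bo q_n$ is small. The limit theorems for $\HL$, in fixed
and in growing dimension, then reduce to statements about averages evaluated at the true
center. We have not treated the transformation-retransformation estimator, for which the
effect of the estimated scatter matrix on these averages must also be controlled.

\appendix
\section*{Appendix A: Proofs and auxiliary results}

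We use a crude form of the variance formula of \citet{Hoeffding1948}.

\begin{lemma}\label{lem:var}
If $\bo h$ takes values in a Euclidean space of any dimension and
$\E\|\bo h(\bo z_{1,2})\|^2<\infty$, then
\[
\E\bigl\|\ave\{\bo h(\bo z_{i,j})\}-\E\bo h(\bo z_{1,2})\bigr\|^2
\le\frac4n\,\E\|\bo h(\bo z_{1,2})\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Expand the square. Two disjoint pairs contribute zero by independence, and every other
term is at most $\E\|\bo h(\bo z_{1,2})\|^2$ by the Cauchy-Schwarz inequality. Each pair
meets $2n-3$ pairs, itself included, and $(2n-3)/\binom n2\le4/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Write $\bs\mu=\HL$. Fix a pair, drop its indices, and put $s=\|\bo z-\bs\mu\|$ and
$c=\bo u^\top\bo v\le1$. By \eqref{eq:score} we have $s\bo v=\bo z-\bs\mu$ and
$s\|\bo v\|^2=s$, also when $s=0$. Hence $\bs\mu=r\bo u-s\bo v$ and
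\begin{equation}\label{eq:key}
(\bo u-\bo v)^\top\bs\mu=(r+s)(1-c).
\end{equation}
Moreover, $|r-s|\le\|\bs\mu\|\le r+s$ by the triangle inequality, and
$\ave\{\bo u-\bo v\}=\bo q_n$ by \eqref{eq:score}.

(a) Since $\delta^2\le2(1-c)$, identity \eqref{eq:key} gives
$\|\bs\mu\|\delta^2\le2(\bo u-\bo v)^\top\bs\mu$. Averaging over the pairs,
\[
\|\bs\mu\|\ave\{\delta^2\}\le2\bo q_n^\top\bs\mu\le2\|\bo q_n\|\,\|\bs\mu\|.
\]
This proves (a) if $\bs\mu\ne\bo 0$. If $\bs\mu=\bo 0$, every $\delta$ is zero.

(b) We have $(\bo I_p-\bo u\bo u^\top)\bs\mu=s(c\bo u-\bo v)$, and so
\[
(\bo I_p-\bo u\bo u^\top)\bs\mu-r(\bo u-\bo v)=(s-r)(\bo u-\bo v)-s(1-c)\bo u .
\]
Each of the two terms on the right has norm at most $\delta\|\bs\mu\|$: the first because
$|s-r|\le\|\bs\mu\|$, and the second by \eqref{eq:key}. Divide by $r$ and average. The
left-hand side becomes $\hat{\bo A}\bs\mu-\bo q_n$, which proves (b).
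\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:ineq}(b) gives $\|\bo M\HL-\bo q_n\|\le\varepsilon_n\|\HL\|$. Hence
$\lambda\|\HL\|\le\|\bo M\HL\|\le\|\bo q_n\|+(\lambda/2)\|\HL\|$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We use the two classical limit theorems for $U$-statistics, with $\bo h$ a fixed
vector-valued function. If $\E\|\bo h(\bo z_{1,2})\|<\infty$, then
$\ave\{\bo h(\bo z_{i,j})\}\to\E\bo h(\bo z_{1,2})$ almost surely \citep{Hoeffding1961}.
If $\bo h(\bo z_{1,2})$ is centered and square integrable, then
$\sqrt n\ave\{\bo h(\bo z_{i,j})\}$ has a centered normal limit with covariance matrix
$4\E\{\bo h(\bo z_{1,2})\bo h(\bo z_{2,3})^\top\}$ \citep{Hoeffding1948}. Thus
$\bo q_n\to\bo 0$ and $\hat{\bo A}\to\bo A$ almost surely, and
$\sqrt n\,\bo q_n\stackrel d\to N_p(\bo 0,4\bo B)$.

For each integer $K\ge1$, Theorem~\ref{thm:ineq}(a) and $\delta_{i,j}\le2$ give
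\[
\ave\{\delta_{i,j}/r_{i,j}\}
\le K(2\|\bo q_n\|)^{1/2}+2\ave\{r_{i,j}^{-1}1(r_{i,j}^{-1}>K)\}
\stackrel{a.s.}{\longrightarrow}2\E\{r_{1,2}^{-1}1(r_{1,2}^{-1}>K)\}.
\]
The limit tends to zero as $K\to\infty$, so $\ave\{\delta_{i,j}/r_{i,j}\}\to0$ almost
surely. By Assumption~\ref{ass:fixed}(a),
$\bo e^\top\bo A\bo e=\E[r_{1,2}^{-1}\{1-(\bo e^\top\bo u_{1,2})^2\}]>0$ for every unit
vector $\bo e$. Corollary~\ref{cor} therefore applies with $\bo M=\bo A$ and
$\varepsilon_n\to0$ almost surely. Its first bound gives strong consistency. Its second
gives the representation, and hence the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Multiplying the observations by $a_p$ multiplies $\HL$ by $a_p$, divides $\bo A$ by
$a_p$, and leaves $\bo q_n$ unchanged. We may thus assume that $a_p=1$ and
$\E(r_{1,2}^{-2})=O(1)$. The distribution of $\bo z_{1,2}$ is orthogonally invariant, so
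$\E(\bo u_{1,2})=\bo 0$ and $\bo A$ is a multiple of $\bo I_p$. Taking traces gives
$\bo A=(1-1/p)\bo I_p$.

Apply Lemma~\ref{lem:var} to $\bo u$, to $r^{-1}$, and to $r^{-1}\bo u\bo u^\top$, whose
Frobenius norm is $r^{-1}$. This gives $\|\bo q_n\|=O_{\IP}(n^{-1/2})$ and
\[
\|\hat{\bo A}-\bo A\|\le|\ave\{r_{i,j}^{-1}\}-1|
+\bigl\|\ave\{r_{i,j}^{-1}\bo u_{i,j}\bo u_{i,j}^\top\}
-\E\{r_{1,2}^{-1}\bo u_{1,2}\bo u_{1,2}^\top\}\bigr\|_F=O_{\IP}(n^{-1/2}).
\]
By Markov's inequality $\ave\{r_{i,j}^{-2}\}=O_{\IP}(1)$, so \eqref{eq:cs} yields
\begin{equation}\label{eq:eps}
\|\hat{\bo A}-\bo A\|+2\ave\{\delta_{i,j}/r_{i,j}\}=O_{\IP}(n^{-1/4}).
\end{equation}
Take $\bo M=\bo I_p$ in Corollary~\ref{cor}. Then
$\varepsilon_n\le O_{\IP}(n^{-1/4})+1/p$, and with probability tending to one
\[
\sqrt n\,\|\HL-\bo q_n\|\le2\varepsilon_n\sqrt n\,\|\bo q_n\|
=O_{\IP}(n^{-1/4}+p^{-1}).\qedhere
\]
\end{proof}

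\begin{proof}[Proof of Theorem~\ref{thm:general}]
Rescale again so that $a_p=1$. The bounds $\|\bo q_n\|=O_{\IP}(n^{-1/2})$ and
\eqref{eq:eps} used only $\E(\bo u_{1,2})=\bo 0$ and Assumption~\ref{ass:high}. Part (b)
thus follows from Corollary~\ref{cor} with $\bo M=\bo A$. For (a), every unit vector
$\bo e$ satisfies
\[
0\le\bo e^\top(\bo I_p-\bo A)\bo e=\E\{r_{1,2}^{-1}(\bo e^\top\bo u_{1,2})^2\}
\le\E\{r_{1,2}^{-1}|\bo e^\top\bo u_{1,2}|\}
\le\bigl\{\E(r_{1,2}^{-2})\,\lambda_{\max}(\mathrm{Cov}(\bo u_{1,2}))\bigr\}^{1/2}.
\]
Hence $\|\bo A-\bo I_p\|\to0$, and Corollary~\ref{cor} with $\bo M=\bo I_p$ gives
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex}]
The cited assumption asks that $\E(r_{1,2}^{-4})$ and $\E(r_{1,2}^{-k})/a_p^k$,
$1\le k\le4$, stay bounded, and that
$\limsup_p\lambda_{\max}(\mathrm{Cov}(\bo u_{1,2}))<1$. Here these moments are finite and
do not depend on $p$, and the eigenvalue is $1/5$.

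Projection onto the first five coordinates brings any point outside that subspace closer
to every $\bo z_{i,j}$. So $\HL$ lies in the subspace, and we may work in $\mathbb R^5$,
where $\bo A=\frac45a_p\bo I_5$. By Theorem~\ref{thm:fixed},
\[
a_p\sqrt n\,\HL-\sqrt n\,\bo q_n=\tfrac14\sqrt n\,\bo q_n+o_{\IP}(1)
\stackrel d\longrightarrow N_5(\bo 0,\bo B/4).
\]
Conditioning on $\bo y_2$ gives $\bo B=\E\{\bo f(\bo y_2)\bo f(\bo y_2)^\top\}$ with
$\bo f(\bo y)=\E\,\bo u(\bo y+\bo y_1)$. By dominated convergence,
$\bo u(\bo y)^\top\bo f(\bo y)\to1$ as $\|\bo y\|\to\infty$. Therefore $\bo B\ne\bo 0$,
and \eqref{eq:main} fails.
\end{proof}

\end{document}
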